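# The Weights in Statistical Binning: an entropy threshold and a uniqueness theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical binning groups genes whose trees do not conflict, estimates one tree per group, and passes these trees to a summary method. Bayzid et al. (2015) showed that this pipeline is statistically inconsistent if every bin counts once, and consistent if bins are weighted by their sizes. We ask how many genes it takes for the weights to matter, and whether other weights would work. We answer both questions in the setting of their theorems, in which loci are long.

The first answer is $e^H$, where $H$ is the Shannon entropy of the gene tree topology. For every species tree on $n$ taxa, we prove that the probability of a typical gene tree is $\exp(-H\pm O(\sqrt n\log n))$. The proof rests on a concentration inequality for the multispecies coalescent that is uniform over tree shapes and branch lengths. When branch lengths lie in a fixed positive interval, $H$ grows at least linearly in $n$, and unweighted binning with ASTRAL recovers the species tree from any number of genes between $C\log n$ and $e^{(1-\varepsilon)H}$. This is sharp: there are species trees of the same kind on which, with $e^{(1+\varepsilon)H}$ genes, it misses a constant fraction of the branches.

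For the second question, we show that on five or more taxa a continuous nondecreasing weighting is consistent with ASTRAL if and only if it is affine, with positive slope, on bins holding at most one third of the genes.

## Introduction

Loci sampled from the same genomes often have different trees. One cause is incomplete lineage sorting, which is modeled by the multispecies coalescent (MSC) [1,2]. Summary methods such as ASTRAL [3] recover the species tree from the frequencies of gene tree topologies, so any preprocessing that alters those frequencies needs justification.

Statistical binning [4] is such a preprocessing step, and it was used to estimate the avian phylogeny [5]. In its original form, each bin of genes contributes one tree. Bayzid, Mirarab, Boussau and Warnow [6] proved that this is inconsistent: with enough long loci, every possible topology occupies exactly one bin, and the input to the summary method becomes flat. They also proved that weighting each bin by its size restores consistency.

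A flat input requires at least $(2n-5)!!$ genes on $n$ taxa, which is more than $10^{70}$ for the 48 birds of [5]. The inconsistency proof therefore leaves open what happens with fewer genes, when some topologies repeat and most have never been seen. It also leaves open whether bin size is the only valid weight, or whether a compromise such as its square root would serve. We study both questions using the following notions.

**Definition 1:** For a species tree $\sigma$, let $P(t)$ be the MSC probability of the unrooted gene tree topology $t$. The **gene tree entropy** of $\sigma$ is $H=-\sum_t P(t)\log P(t)$. Logarithms are natural.

**Definition 2:** A **weighting** is a continuous nondecreasing function $\varphi:[0,1]\to[0,\infty)$. It gives weight $\varphi(k/p)$ to a bin holding $k$ of the $p$ genes. Unweighted binning is $\varphi(x)=1$, and weighted binning is $\varphi(x)=x$.

Later work on the consistency of binning has concerned short loci. Liu et al. [7] gave simulations in which binning misleads a summary method. Roch, Nute and Warnow [8] proved that weighted binning can be inconsistent with one site per locus, and that a variant can be positively misleading at any fixed locus length. The effects studied here involve no gene tree estimation error.

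For true gene trees, there are bounds on the number of genes that ASTRAL needs [9] and on the number needed to observe every split of the species tree [10,11]. It is also known that the most probable gene tree can differ from the species tree [12,13]. The closest result we know to our entropy theorem concerns a single population. There the gene tree has the shape of a random binary search tree, and Fill [14] proved a central limit theorem for the log-probability of such a tree. That probability has a product formula, whereas on a general species tree $P(t)$ is a sum over coalescent histories [2].

This paper makes three contributions.

- We prove that $-\log P(t)$ concentrates around $H$ on every species tree, and deduce a threshold for the number of bins (Theorem 1 and Corollary 1).
- We prove that unweighted binning is accurate below this threshold and can be misleading just above it (Theorems 2 and 3).
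- We determine all weightings that are consistent with ASTRAL (Theorem 4).

Two ideas are adapted from information theory. One is to deduce concentration of log-probabilities from concentration of measure, as in Marton and Shields [15]. The other is to count outcomes above a probability cutoff using a power of the distribution, as in the study of guesswork [16].

### Binning with long loci

We use the following result of [6] (their Theorem 1 and Corollary 1). Fix $p$ gene trees with General Time Reversible model parameters, and a bootstrap threshold below 1. Estimate gene trees by maximum likelihood, and estimate the tree of each bin by fully partitioned maximum likelihood. As the locus lengths grow, the following holds with probability tending to 1: the bins are exactly the classes of genes sharing a true unrooted topology, and the tree of each bin has that topology.

We work in this limit throughout. Thus $p$ independent topologies are drawn from $P$, and there is one bin for each topology observed. For fixed $\sigma$ and $p$, every probability below is the limit of the corresponding probability for the pipeline run on sequences.

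By ASTRAL we mean its exact version. The **score** of a candidate binary tree is the sum, over bins, of the bin's weight times the number of quartet topologies shared by the candidate and the bin's tree. ASTRAL returns a tree of maximum score.

**Definition 3:** A weighting is **consistent on $n$ taxa** if, for every species tree on $n$ taxa, the probability that its unrooted topology is the unique tree of maximum score tends to 1 as $p\to\infty$.

## Results and Discussion

### The effective number of gene trees

Theorem 1 shows that, with high probability, a random gene tree $T$ satisfies
$$-\log P(T)=H\pm O(\sqrt n\log n).$$
The implied constant does not depend on the shape or branch lengths of the species tree. On the exponential scale, the gene tree distribution therefore behaves like a uniform distribution on $e^H$ topologies.

The number of bins has a corresponding threshold (Corollary 1). If $\log p$ is below $H$ by much more than $\sqrt n\log n$, almost every gene is alone in its bin, and the weighted and unweighted inputs nearly coincide. If $\log p$ is above $H$ by as much, the number of bins is a vanishing fraction of $p$.

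The proof avoids computing $P(t)$. It uses the fact that forcing one coalescence changes the final gene tree, under a suitable coupling, by at most one subtree prune and regraft (SPR) move. Every gene tree has exactly $n-1$ coalescences, and this gives a concentration inequality with no dependence on branch lengths (Lemma 1).

### Unweighted binning on either side of the threshold

Suppose the internal branch lengths lie in a fixed interval $[f,g]$ with $f>0$. Then $H$ is at least proportional to $n$ (Lemma 2). Theorem 2 shows that unweighted binning recovers the entire species tree, with probability tending to 1 as $n\to\infty$, whenever
$$40(1-e^{-f})^{-2}\log n\le p\le e^{(1-\varepsilon)H}.$$
So the inconsistent pipeline is accurate over an exponentially wide range of sample sizes.

Theorem 3 shows that the upper limit cannot be raised to $e^{(1+\varepsilon)H}$ for any $\varepsilon>0$. The mechanism differs from the flattening in [6], since the number of genes is only $e^{O(n)}$ and almost all topologies remain unobserved. In our examples the distinct topologies behave like a sample from a distribution proportional to $P(t)^\beta$, for some $0<\beta<1$. Raising the probabilities to this power reverses the ranking of certain quartets. ASTRAL then prefers a wrong resolution in linearly many places.

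### Which weights are consistent

The same reversal occurs for essentially every nonlinear weighting. Theorem 4 shows that, for $n\ge5$, a weighting is consistent if and only if it is affine with positive slope on $[0,1/3]$.

For example, $\varphi(x)=x^\alpha$ with $\alpha>0$ is consistent only for $\alpha=1$. For any other exponent there is an open set of species trees on which the probability of recovering the species tree tends to 0. One may cap the weight of a bin at one third of the genes, but at no smaller positive fraction.

## Conclusions

With long loci, the weights in statistical binning become necessary, in the worst case, at about $e^H$ genes. For consistency with ASTRAL they are essentially forced. The entropy theorem also applies outside binning, since it determines how many loci must be sampled before a typical gene tree is a repeat.

These results have three limitations. First, short loci can share a bin without sharing a topology, so Theorem 2 does not certify an analysis of poorly supported gene trees. Second, the threshold for the number of bins holds on every species tree, but Theorem 3 establishes failure only on particular families. Third, the error term in Theorem 1 is informative only when $H$ is much larger than $\sqrt n\log n$. We do not know whether its factor $\log n$ can be removed.

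## Materials and Methods

### Proofs

Species trees are rooted and binary, with $n\ge4$ taxa and one sampled lineage per taxon, unless stated otherwise. Internal branch lengths are positive and measured in coalescent units. Each internal vertex has a population above it, in which every pair of lineages merges at rate 1. The root population lasts forever. We write $T$ for a random unrooted gene tree topology and $K$ for the number of bins.

We use two published facts.

- If the species tree induces a quartet with internal path length $x$, then $T$ displays that quartet with probability $1-\frac23e^{-x}$, and each alternative with probability $\frac13e^{-x}$ [17].
- An unrooted binary tree has $2(n-3)(2n-7)\le4n^2$ SPR neighbors [18].

Write $\operatorname{dist}$ for SPR distance. It is at most $n-3$, because taxa $4,\dots,n$ can be moved into position one at a time.

#### Concentration and the entropy threshold

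**Lemma 1:** Let $F$ be a real function on unrooted topologies with $|F(t)-F(t')|\le\operatorname{dist}(t,t')$. For every species tree and every $y>0$,
$$\Pr\big(F(T)-\mathbb EF(T)\ge y\big)\le e^{-y^2/(4n)}.$$
The same bound holds for the lower tail.

**Proof:** Order the populations so that children precede parents, and place their time intervals end to end. The MSC becomes a Markov chain $Z_s$ on rooted forests, whose component trees are the lineages. At time $s$, each lineage has all or none of its leaves below the current population. Call it active in the first case. Each active pair merges at rate 1, and the chain stops after exactly $n-1$ jumps. Put
$$G(s,Z)=\mathbb E[F(T)\mid Z_s=Z].$$

Suppose $Z'$ is obtained from $Z$ by merging two active lineages $A$ and $B$. We claim that
$$|G(s,Z')-G(s,Z)|\le1.\tag{1}$$
Start the chain at time $s$ from either forest, and erase the leaves of $B$. Among the lineages that remain, each active pair still merges at rate 1. The two erased chains have the same initial forest, so they have the same law. We can therefore couple the original chains so that their final trees agree after $B$ is erased. Both final trees contain $B$ as a pendant rooted subtree, so they are equal or one SPR move apart. This proves (1).

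Let $J_s$ count the jumps up to time $s$. For $0\le\lambda\le1/2$, set
$$Y_s=\exp\big(\lambda G(s,Z_s)-\lambda^2J_s\big).$$
For each available merger, write $\Delta=G(s,Z')-G(s,Z)$. The backward equation gives $\partial_sG=-\sum\Delta$, so the drift of $Y_s$ is
$$Y_s\sum\big(e^{\lambda\Delta-\lambda^2}-1-\lambda\Delta\big).$$
Each summand is nonpositive, by (1) and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence $Y_s$ is a bounded supermartingale. Letting $s\to\infty$ gives
$$\mathbb E\,e^{\lambda(F(T)-\mathbb EF(T))}\le e^{\lambda^2(n-1)}.$$

For $y\le n$, apply Markov's inequality with $\lambda=y/(2n)$. For $y>n$ the event is empty, since the values of $F$ differ by at most $n-3$. The lower tail follows by considering $-F$. $\square$

From now on, let $\ell=\log(8n^2)$ and $w=\ell\sqrt n$.

**Theorem 1:** For every species tree on $n$ taxa and every $1\le u\le w$,
$$\Pr\big(\,|-\log P(T)-H|\ge3uw\,\big)\le4e^{-u^2}.$$

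**Proof:** Let $I(t)=-\log P(t)$, and define
$$F(t)=\min_{t'}\big\{I(t')/\ell+\operatorname{dist}(t,t')\big\},\qquad R(t)=I(t)-\ell F(t).$$
The function $F$ satisfies the hypothesis of Lemma 1. Taking $t'=t$ shows that $R\ge0$. At most $(4n^2)^k$ trees lie at distance $k$ from a given tree, so
$$\mathbb E\,e^{R(T)}=\sum_t\max_{t'}P(t')e^{-\ell\operatorname{dist}(t,t')}\le\sum_{t'}P(t')\sum_{k\ge0}\Big(\frac{4n^2}{8n^2}\Big)^k=2.$$
By Jensen's inequality, $0\le\mathbb ER\le\log2$. Hence
$$H-\log2\le\ell\,\mathbb EF\le H.$$

Lemma 1 with $y=2u\sqrt n$ gives $\ell|F-\mathbb EF|<2uw$, except with probability $2e^{-u^2}$. Markov's inequality gives $R<uw$, except with probability $2e^{-uw}\le2e^{-u^2}$. Outside these two events,
$$H-\log2-2uw<I(T)<H+3uw.$$
Since $\log 2\le uw$, the theorem follows. $\square$

**Corollary 1:** Let $1\le u\le w$.

(a) If $\log p\le H-4uw$, the expected fraction of genes that share a bin with another gene is at most $5e^{-u^2}$.

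(b) If $\log p\ge H+4uw$, then $\mathbb EK/p\le5e^{-u^2}$.

**Proof:** A given gene shares its bin with probability at most $\mathbb E\min\{1,pP(T)\}$. Also,
$$\mathbb EK\le\sum_t\min\{1,pP(t)\}=p\,\mathbb E\min\{1,1/(pP(T))\}.$$
Outside the event in Theorem 1, the relevant minimum is at most $e^{-uw}\le e^{-u^2}$. $\square$

#### Accuracy below the threshold

Let $E_2,E_3,\dots$ be independent exponential variables, where $E_k$ has rate $\binom k2$. These are the waiting times between mergers within a population.

**Lemma 2:** If all internal branch lengths lie in $[f,g]$ with $f>0$, then $H\ge c_1(n-4)$, where $c_1>0$ depends only on $f$ and $g$.

**Proof:** Call a non-root population good if at least three lineages enter it and exactly one leaves. Let $M$ be the number of good populations.

There are at most $n/2$ cherries, so at least $(n-4)/2$ non-root internal vertices have an internal child. Consider such a vertex. At least two lineages leave that child's population with probability at least $\Pr(E_2>g)=e^{-g}$, and the other child supplies a further lineage. However many lineages enter, they all merge with probability at least
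$$q=\Pr\Big(\sum_{k\ge2}E_k\le f\Big).$$
Here $q>0$, because $\sum_k\mathbb EE_k$ converges and each $E_k$ can be arbitrarily small. Thus $\mathbb EM\ge qe^{-g}(n-4)/2$.

Identify lineages with their leaf sets. Condition on the sequence of mergers in every population, omitting only which pair merges first among the last three lineages of each good population. The $3^M$ possible completions are equally likely. They give different unrooted topologies, since each omitted choice can be read from a quartet consisting of one leaf from each of the three lineages and one taxon outside the population. Conditioning cannot increase entropy, so $H\ge\mathbb EM\log3$. $\square$

**Theorem 2:** Suppose all internal branch lengths are at least $f>0$, and let $\mu=1-e^{-f}$. If $1\le u\le w$ and $\log p\le H-4uw$, then unweighted and weighted binning both make the species tree the unique tree of maximum score, with probability at least
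$$1-n^4e^{-p\mu^2/8}-10e^{-u^2}/\mu.$$
In particular, fix $f$, $g$ and $\varepsilon>0$. For species trees with internal branch lengths in $[f,g]$, this probability tends to 1 as $n\to\infty$ whenever $40\mu^{-2}\log n\le p\le e^{(1-\varepsilon)H}$.

**Proof:** The first step is the standard argument for ASTRAL (see [9]). Fix four taxa and one incorrect quartet topology on them. Each gene contributes a value in $\{-1,0,1\}$, with mean at least $\mu$, to the lead of the correct topology over this one. By Hoeffding's inequality and a union bound, all such leads exceed $p\mu/2$, except with probability
$$n^4e^{-p\mu^2/8}.\tag{2}$$
When all leads are positive, the species tree is the unique tree of maximum score. This proves the claim for weighted binning, with no upper bound on $p$.

By Corollary 1(a) and Markov's inequality, fewer than $p\mu/2$ genes share a bin, except with probability $10e^{-u^2}/\mu$. Passing to the unweighted input deletes only such genes, and each deletion changes a lead by at most 1. All leads therefore remain positive.

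For the last assertion, take $u=\min\{w,\varepsilon H/(4w)\}$, which tends to infinity by Lemma 2. $\square$

#### Failure above the threshold

For a rooted binary topology $\tau$ on $\{a,b,c,d\}$, define
$$\chi(\tau)=\mathbf 1[ac|b]+\mathbf 1[ad|b]-\mathbf 1[ab|c]-\mathbf 1[ab|d],$$
where each indicator records whether $\tau$ displays the given rooted triple. Thus $|\chi|\le2$. Given an outgroup, $\chi$ measures the quartet support that $\tau$ gives to $(((c,d),a),b)$ over $((a,b),(c,d))$.

For $s,r>0$ with $z=\frac13-4s-r>0$, let $\pi_{s,r}$ be the following distribution on the 15 rooted topologies.

| Topology | Probability of each |
|---|---|
| $((a,b),(c,d))$ | $z+r$ |
| $(((c,d),a),b)$ and $(((c,d),b),a)$ | $z+s$ |
| the other two balanced trees | $r$ |
| the other ten caterpillars | $s$ |

Let $\Omega=\{(s,r):0<s<r<2s,\ 4s+r<\frac13\}$. The next lemma uses species trees with a polytomy. Its distributions are limiting cases of those in [17], and we derive them directly.

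**Lemma 3:**

(a) Rooted gene trees on the species tree $(a,b,(c,d){:}x)$ have law $\pi_{s,2s}$, with $s=e^{-x}/18$.

(b) For every $(s,r)\in\Omega$, there are $x,y>0$ such that gene trees on $((a,b,(c,d){:}x){:}y,\,o)$, rooted at $o$, have law $\pi_{s,r}$.

(c) For every function $\varphi$,
$$\sum_\tau\chi(\tau)\,\varphi(\pi_{s,r}(\tau))=2\big[\varphi(z+s)+\varphi(r)-\varphi(z+r)-\varphi(s)\big].\tag{3}$$

**Proof:** With probability $1-e^{-x}$, the lineages $c$ and $d$ merge in their own branch. Three exchangeable lineages then reach the polytomy, and each of the three trees containing $(c,d)$ receives probability $z=(1-e^{-x})/3$. Otherwise four exchangeable lineages reach it. This case contributes a common value $s$ to the 12 caterpillars and a common value $r$ to the 3 balanced trees, with $12s+3r=e^{-x}$.

In (a), the 18 sequences of mergers of four lineages are equally likely. A caterpillar arises from one sequence and a balanced tree from two, so $r=2s$.

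In (b), the ratio $r/s$ depends only on $y$ and is continuous. It tends to 2 as $y\to\infty$, by (a). It tends to 1 as $y\to0$, because five exchangeable lineages give all 15 unrooted topologies equal probability. So $y$ can be chosen to give any ratio in $(1,2)$, and $x$ to give any value of $4s+r$ in $(0,\frac13)$.

For (c), the five trees displaying $ab|c$ have probabilities $z+r,s,s,s,s$. The five displaying $ac|b$ have probabilities $z+s,r,s,s,s$. The same holds with $d$ in place of $c$. $\square$

We now join many copies of this example. Take any rooted binary tree with $m\ge3$ leaves and all edges of length $L$, and call it the backbone. Replace leaf $i$ by the block
$$((a_i,b_i){:}f,\ (c_i,d_i){:}x).$$
The backbone edge above a block is its stem. This gives a species tree $\sigma_m$ on $n=4m$ taxa.

For a gene tree $t$ and a taxon $o$ outside block $i$, restrict $t$ to the block and $o$, root it at $o$, and evaluate $\chi$. Let $\chi_i(t)$ be the average of this value over the $n-4$ choices of $o$. Let $\pi$ be the law in Lemma 3(a), and let $h$ be its entropy.

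**Lemma 4:** Fix $x>0$, $0<\beta<1$, $\theta\ge0$ and $\delta>0$. If $f$ is small enough and $L$ is large enough, the following hold for every $m\ge3$.

(a) Distinct sequences $(\tau_1,\dots,\tau_m)$ of rooted block topologies can be assigned distinct gene trees $t$ with $P(t)\ge e^{-\delta m}\prod_i\pi(\tau_i)$.

(b) $\displaystyle\sum_tP(t)^\beta e^{-\theta\sum_i\chi_i(t)}\le e^{\delta m}\Big(\sum_\tau\pi(\tau)^\beta e^{-\theta\chi(\tau)}\Big)^m.$

(c) $|H-mh|\le\delta m$.

**Proof:** Let $\omega_i$ be the forest that leaves the stem of block $i$. These forests are independent. As $f\to0$ and $L\to\infty$, their common law tends to $\pi$, which is supported on forests with one tree.

(a) Assign to a sequence the backbone topology with these subtrees attached. This gene tree arises if $\omega_i=\tau_i$ for every $i$ and each of the $m-1$ backbone populations merges its two entering lineages. The probability of that event is at least
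$$(1-e^{-L})^{m}\prod_i\Pr(\omega_i=\tau_i),$$
which gives the bound.

(b) Let a history $\omega$ consist of the $\omega_i$ together with the forest that each backbone population forms on its entering lineages. Put $\tilde\chi(\omega_i)=\chi(\omega_i)$ if $\omega_i$ is a single tree, and $\tilde\chi(\omega_i)=-2$ otherwise. A history determines $t$, and $\chi_i(t)\ge\tilde\chi(\omega_i)$. Since $v\mapsto v^\beta$ is subadditive, the left side of (b) is at most
$$\sum_\omega\Pr(\omega)^\beta e^{-\theta\sum_i\tilde\chi(\omega_i)}.\tag{4}$$

We bound (4) by induction up the backbone. Set $U(1)=1$, and $U(j)=e^{4j^2}$ for $j\ge2$. For a block or backbone population $v$, let $V_v$ be the sum (4) restricted to histories at or below $v$, with each term multiplied by $U(j)$, where $j$ is the number of lineages leaving $v$. Then $V_{\rm root}$ equals (4).

Fix $0<\eta\le\min\{1,\delta/2\}$. A block has only finitely many possible forests. Hence, for small $f$ and large $L$,
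$$V_{\rm block}\le(1+\eta)\sum_\tau\pi(\tau)^\beta e^{-\theta\chi(\tau)}.\tag{5}$$

Next consider a backbone population of length at least $L$. For $j\ge2$, put $\lambda=j(j-1)/4$. We have $(1-v)^{-1}\le e^{2v}$ for $0\le v\le\frac12$, and $\sum_{k\ge j}\binom k2^{-1}=2/(j-1)$. Therefore
$$\mathbb E\exp\Big(\lambda\sum_{k\ge j}E_k\Big)\le e^j.$$
However many lineages enter, at least $j$ leave with probability at most $e^{j-j(j-1)L/4}$. So for $L$ large enough, every forest $\Phi$ with $j\ge2$ trees satisfies
$$\Pr(\Phi)^\beta U(j)\le\eta,$$
uniformly in $j$ and in the number of entering lineages.

Suppose the two children supply $j_1$ and $j_2$ lineages, and let $k=j_1+j_2$. Write $|\Phi|$ for the number of trees in $\Phi$. We claim that
$$\sum_\Phi\Pr(\Phi)^\beta U(|\Phi|)\le(1+\eta)\,U(j_1)U(j_2).\tag{6}$$
If $k=2$, there are two forests, contributing at most 1 and $\eta$. If $k\ge3$, each term is at most 1, and the number of forests is at most
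$$\Big(\binom k2+1\Big)^{k-1}\le e^{k^2}\le U(\max\{j_1,j_2\}).$$
This proves (6).

It follows that $V_v\le(1+\eta)V_{v_1}V_{v_2}$ when $v$ has children $v_1$ and $v_2$. Combining this with (5) proves (b), since $(1+\eta)^{2m-1}\le e^{\delta m}$.

(c) For $0<\beta'<1$, Jensen's inequality gives
$$H\le\frac1{1-\beta'}\log\sum_tP(t)^{\beta'}.$$
Choose $\beta'$ so close to 1 that $(1-\beta')^{-1}\log\sum_\tau\pi(\tau)^{\beta'}\le h+\delta/2$. Apply (b) with exponent $\beta'$, with $\theta=0$, and with tolerance $(1-\beta')\delta/2$. This gives $H\le m(h+\delta)$.

For the lower bound, condition on the set of blocks for which $\omega_i$ is a single tree. These trees are conditionally independent, and each can be read from $T$. Hence
$$H\ge m\Pr(|\omega_1|=1)\,h',$$
where $h'$ is the entropy of $\omega_1$ conditioned on $|\omega_1|=1$. As $f\to0$ and $L\to\infty$, the probability tends to 1 and $h'\to h$. $\square$

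**Theorem 3:** For every $\varepsilon>0$ there are constants $0<f<g$ and $c_2>0$, and species trees on $n=4m$ taxa with all internal branch lengths in $[f,g]$, with the following property. For $p=\lceil e^{(1+\varepsilon)H}\rceil$, with probability tending to 1 as $m\to\infty$:

- weighted binning recovers the species tree, and
- every tree of maximum score under unweighted binning lacks at least $c_2n$ splits of the species tree.

Moreover, $\log p=O(n)$.

**Proof:** *Choice of parameters.* Twelve topologies have $\pi$-probability at most $e^{-x}/9$. We can therefore fix $x$ so large that
$$-\frac1{15}\sum_\tau\log\pi(\tau)>(1+\varepsilon)\log15.$$
Put $\alpha=(1+\varepsilon)h$, and note that $h\le\log15$. Define
$$N_\beta=\sum_\tau\pi(\tau)^\beta,\qquad Q_\beta(\tau)=\pi(\tau)^\beta/N_\beta.$$
The mean of $-\log\pi$ under $Q_\beta$ is continuous in $\beta$. It exceeds $\alpha$ at $\beta=0$ and equals $h<\alpha$ at $\beta=1$. Fix $\beta\in(0,1)$ at which it equals $\alpha$, and write $Q=Q_\beta$. The entropy of $Q$ is
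$$h_Q=\beta\alpha+\log N_\beta>0.$$

The function $v\mapsto v^\beta$ is strictly concave, and for $\pi$ we have $z>0$ and $r>s$. Thus (3) gives
$$\kappa:=\mathbb E_Q\chi>0.$$
The function $\theta\mapsto\theta\kappa/2+\log\mathbb E_Qe^{-\theta\chi}$ vanishes at 0 and has derivative $-\kappa/2$ there. Fix $\theta>0$ at which its value, denoted $-\gamma$, is negative.

Fix $0<\delta<\min\{\gamma,h_Q\}/8$. Choose $f<x<L$ so that Lemma 4 holds with tolerance $\delta/(2+2\varepsilon)$. Take $g=L$ and use the trees $\sigma_m$. For large $m$, Lemma 4(c) gives
$$|\log p-\alpha m|\le\delta m.$$
Since $\delta<h_Q\le\alpha$, the number $p$ is exponential in $n$. The claim about weighted binning now follows from (2).

*There are many bins.* Draw $\tau_1,\dots,\tau_m$ independently from $Q$. By the law of large numbers, for large $m$ the inequalities
$$\prod_i\pi(\tau_i)\ge e^{-m(\alpha+\delta)},\qquad\prod_iQ(\tau_i)\le e^{-m(h_Q-\delta)}$$
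both hold with probability at least $1/2$. So at least $\frac12e^{m(h_Q-\delta)}$ sequences satisfy the first inequality.

By Lemma 4(a), each such sequence gives a different gene tree with $pP(t)\ge e^{-3\delta m}$. That tree is observed with probability at least $1-e^{-pP(t)}\ge\frac12e^{-3\delta m}$. Hence
$$\mathbb EK\ge\tfrac14e^{m(h_Q-4\delta)}.$$
The events that two distinct topologies are observed are negatively correlated, because $(1-P(t)-P(t'))^p\le(1-P(t))^p(1-P(t'))^p$. Thus $\operatorname{Var}K\le\mathbb EK$. By Chebyshev's inequality, with probability tending to 1,
$$K\ge\tfrac18e^{m(h_Q-4\delta)}.\tag{7}$$

*Almost all bins are biased.* Call $t$ exceptional if $\sum_i\chi_i(t)\le\kappa m/2$. A topology $t$ is observed with probability at most $\min\{1,pP(t)\}\le(pP(t))^\beta$. By Lemma 4(b), the expected number of exceptional bins is at most
$$p^\beta e^{\theta\kappa m/2}\sum_tP(t)^\beta e^{-\theta\sum_i\chi_i(t)}\le e^{m(h_Q-\gamma+2\delta)}.$$
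By Markov's inequality and (7), with probability tending to 1 the fraction of bins that are exceptional is at most $8e^{-m(\gamma-7\delta)}$, which tends to 0.

Let $\bar\chi_i$ be the unweighted average of $\chi_i$ over the bins. Since $|\chi_i|\le2$, it follows that $\sum_i\bar\chi_i\ge\kappa m/4$ with probability tending to 1. In that case at least $\kappa m/8$ blocks have $\bar\chi_i>0$.

*Each such block costs a split.* Suppose $\bar\chi_i>0$, and that a candidate tree has all three splits defined by
$$\{a_i,b_i\},\qquad\{c_i,d_i\},\qquad\{a_i,b_i,c_i,d_i\}.$$
Replace its subtree on block $i$ by $(((c_i,d_i),a_i),b_i)$. The only quartets that change are those on $\{a_i,b_i,c_i,o\}$ and $\{a_i,b_i,d_i,o\}$, with $o$ outside the block. The unweighted score increases by $(n-4)K\bar\chi_i>0$.

So every tree of maximum score lacks one of these three splits. Different blocks define different splits, and the theorem follows with $c_2=\kappa/32$. $\square$

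#### The consistent weightings

**Theorem 4:** Let $n\ge5$. A weighting $\varphi$ is consistent on $n$ taxa if and only if there is $\nu>0$ such that
$$\varphi(v)=\varphi(0)+\nu v\qquad\text{for all }0\le v\le\tfrac13.$$
If $\varphi$ is not affine on $[0,\frac13]$, there is a nonempty open set of species trees on which the probability that the species tree has maximum score tends to 0.

**Proof:** Every topology has positive probability, so almost surely all of them are eventually observed. Each quartet topology is displayed by exactly one third of them. Subtracting $\varphi(0)$ from $\varphi$ then changes all scores by the same amount, and we may assume $\varphi(0)=0$.

By the law of large numbers, the score of a candidate tree converges to its limiting score. This is the sum, over the candidate's quartets $q$, of
$$W(q)=\sum_{t\text{ displays }q}\varphi(P(t)).$$

*Sufficiency.* An incorrect quartet has probability below $1/3$, and so does every topology displaying it. Hence $W(q)<\nu/3$ for incorrect $q$. The correct quartet has probability above $1/3$, and monotonicity gives $\varphi(v)\ge\nu\min\{v,\frac13\}$. Hence, for correct $q$,
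$$W(q)\ge\nu\sum_{t\text{ displays }q}\min\{P(t),\tfrac13\}\ge\nu/3.$$
The species tree therefore has the unique maximum limiting score.

*Necessity of an affine form.* Suppose that every species tree has maximum limiting score under its own gene tree distribution. We show that $\varphi$ is affine on $[0,\frac13]$. This also proves the last assertion of the theorem, because limiting scores are continuous in the branch lengths.

Fix $(s,r)\in\Omega$, and take $x$ and $y$ from Lemma 3(b). Consider the two species trees
$$\big(((a,b){:}f,(c,d){:}x){:}y,\ o\big)\qquad\text{and}\qquad\big((((c,d){:}x,a){:}f,b){:}y,\ o\big).$$
If $n>5$, replace $o$ in both by the same clade of $n-4$ taxa, whose stem and internal branches have length $L$.

As $f\to0$ and $L\to\infty$, both gene tree distributions tend to $\pi_{s,r}$, with that clade in place of $o$. Under this common limit, the limiting score of the second topology minus that of the first is $n-4$ times the expression (3). Approaching the limit through the first species tree shows that (3) is at most 0. Approaching it through the second shows that (3) is at least 0. Substituting $z=\frac13-4s-r$, we obtain
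$$\varphi(r)+\varphi(\tfrac13-3s-r)=\varphi(s)+\varphi(\tfrac13-4s)\qquad\text{on }\Omega.\tag{8}$$

The right side of (8) does not involve $r$. Put $v=\frac13-3s-r$. Near any point of the open set $\Omega$, and for all sufficiently small $\eta$, comparing $r$ with $r+\eta$ gives
$$\varphi(r+\eta)-\varphi(r)=\varphi(v)-\varphi(v-\eta).\tag{9}$$
Replacing $s$ by $s-\eta/3$ leaves the left side of (9) unchanged and replaces $v$ by $v+\eta$. Therefore
$$\varphi(v+\eta)-2\varphi(v)+\varphi(v-\eta)=0.$$
Since $\varphi$ is continuous, it is affine near every value that $v$ takes on $\Omega$.

The set $\Omega$ is the open triangle with vertices $(0,0)$, $(\frac1{15},\frac1{15})$ and $(\frac1{18},\frac19)$. On it, $v$ ranges over $(\frac1{18},\frac13)$ and $r$ ranges over $(0,\frac19)$. So $\varphi$ is affine on $(\frac1{18},\frac13)$, with some slope $\nu\ge0$. By (9), it is affine with the same slope on $(0,\frac19)$. These intervals overlap, and continuity extends the formula to $[0,\frac13]$.

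*Necessity of a positive slope.* Suppose $\nu=0$. As all internal branch lengths tend to 0, each topology on a fixed set of five taxa has probability tending to $1/15$. So there is a species tree with $P(t)<1/3$ for every $t$. On that tree all bins eventually have the same weight, all candidates tie, and $\varphi$ is not consistent. $\square$
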